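# Trading Value against Parametric Variance in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Processes, Parametric Variance, Percentile Criterion, Bayesian Estimation, Computational Complexity

## Abstract

We study how to choose a policy when the variance caused by estimating the model is taken into account. The setting is a finite discounted Markov decision process with effective horizon $H$ and finitely many reward values in $[0,1]$. The state-action pairs have independent Dirichlet posteriors, each of total count at least $N$. We show that a single second order cone program gives a stationary policy whose posterior $\delta$-percentile, for $\delta\le 1/2$, is within $\tilde O(H^2/N)$ of the best achievable by any policy, including policies that keep learning. The earlier guarantees known to us are of order $N^{-1/2}$, the size of the uncertainty itself. For stationary policies the order $1/N$ is a computational limit: for fixed $\delta<1/2$, coming within $10^{-4}/N$ of the best one is NP-hard. We also consider maximizing the nominal value under a budget on the leading term of the parametric variance. This problem is NP-hard to approximate over stationary policies. With memory it has a fully polynomial scheme, with additive error in both the value and the budget.

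## 1. Introduction

Mannor, Simester, Sun and Tsitsiklis (2004) derived approximations for the bias and variance of the estimated value of a fixed policy. Their motivating firm needed these in order to make a decision, since a new policy may offer a higher but less certain profit. They left the optimization over policies open. That optimization is our subject.

Delage and Mannor (2010) formalized it through the percentile criterion: maximize the value that is attained with posterior probability $1-\delta$. When only the rewards are uncertain, and Gaussian, they solved the problem by a second order cone program. They proved it NP-hard for general uncertainty in the transitions. For Dirichlet transitions with $N$ observations per state-action pair, they optimized an approximate posterior mean and obtained a guarantee of order $(\delta N)^{-1/2}$.

Later methods optimize lower bounds built from rectangular ambiguity sets (Petrik & Russel, 2019; Behzadian et al., 2021) or from nested percentiles (Lobo et al., 2023). To our knowledge, no efficient method has a guarantee of smaller order than $N^{-1/2}$. Ignoring the variance altogether already achieves that order.

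We prove three results for independent Dirichlet posteriors and bounded rewards. Let $\alpha$ be the discount factor, $H=1/(1-\alpha)$, and $K$ the number of state-action pairs.

1. For $\delta\le1/2$, one cone program solves the percentile problem to within $O(H^2\log^2(KN/\delta)/N)$ (Theorem 4.1). The comparison is with all history dependent policies. No assumption is made on cycles, mixing or gaps between actions. The same holds for conditional value at risk.
2. For fixed $\delta<1/2$, it is NP-hard to find a stationary policy whose percentile is within $10^{-4}/N$ of the best stationary one, even when $\alpha=1/2$ (Theorem 4.2). At this discount factor, the best polynomial time accuracy for stationary policies is therefore $1/N$ up to logarithms, unless P = NP.
3. The whole frontier between nominal value and the leading term of the parametric variance can be approximated additively in fully polynomial time by policies with memory. For stationary policies this is NP-hard (Theorem 5.1).

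Our program is the reward uncertainty program of Delage and Mannor, with particular variances. Letting Gaussian reward noise stand in for transition uncertainty is also familiar from randomized value functions (Osband et al., 2019). Our contribution in the first result is to show that this substitution loses nothing at order $N^{-1/2}$.

Sec. 2 defines the model and the two optimization problems, and Sec. 3 gives a small example. Sec. 4 treats the percentile problem and Sec. 5 the variance budget. Sec. 6 lists what remains open.

## 2. The Model

### 2.1. Problem Setup

We call a state-action pair $k=(i,a)$ a *row*, and write $i(k)=i$. There are $K$ rows. Playing row $k$ produces an outcome $o$ from a finite set, with distribution $P_k$. The outcome determines a reward $r(o)\in[0,1]$ and a next state $j(o)$, so rewards may be random and correlated with transitions. The initial distribution $c$ and the discount factor $\alpha\in(0,1)$ are known.

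Under the posterior, the $P_k$ are independent, and $P_k$ is Dirichlet with parameters $N_k\hat P_k(o)>0$. Its mean $\hat P_k$ is the nominal model. We assume $N=\min_kN_k\ge2$.

We write $P_k\varphi$ for the mean of a function $\varphi$ of the outcome. A function of the state is viewed as a function of the outcome through $j(o)$. The symbols $\mathbb E$ and $\|\cdot\|_q$ refer to the posterior. For vectors, $\|\cdot\|$ is the Euclidean norm and $\circ$ is the entrywise product.

A policy $\pi$ chooses actions from the history of outcomes and from private randomness. It may depend on the posterior, but it does not see $P$. Its occupancy and value in the model $P$ are
$$d_P(k)=\mathbb E^\pi_P\sum_{t\ge0}\alpha^t\mathbf 1\{k_t=k\},\qquad J^\pi(P)=\sum_kd_P(k)\,P_kr .$$
The vector $d_P$ has total mass $H$. For every function $f$ of the state,
$$\sum_kd_P(k)\big(f_{i(k)}-\alpha P_kf\big)=c^\top f. \tag{1}$$

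Let $\mathcal D$ be the polytope of nonnegative vectors that satisfy Eq. (1) with $P=\hat P$, for all $f$. Each $d\in\mathcal D$ is the nominal occupancy of the stationary policy $\pi_d(a|i)\propto d(i,a)$, defined arbitrarily at states of zero occupancy (Puterman, 1994).

### 2.2. Two Ways to Account for Variance

Under the posterior, $J^\pi(P)$ is a random variable. We consider two ways to penalize its spread.

1. *A confidence level.* Fix $\delta\in(0,1/2]$ and maximize $\rho(J^\pi)$. Here $\rho$ is either the percentile $\rho(X)=\sup\{t:\mathbf P(X\ge t)\ge1-\delta\}$, or the conditional value at risk, which averages the percentiles over the levels in $(0,\delta)$. In both cases we put $z=-\rho(Z)\ge0$, where $Z$ is standard normal.

2. *A variance budget.* Maximize $J^\pi(\hat P)$ subject to a bound on
$$v(\pi)=\sum_k\frac{\mathrm{var}_{\hat P_k}\big(\partial_kJ^\pi(\hat P)\big)}{N_k+1},\tag{2}$$
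where $\partial_kJ(o)=\partial J/\partial P_k(o)$. This is the posterior variance of the linear Taylor term of $J^\pi$.

For a stationary policy with nominal occupancy $d$ and nominal value function $Y^\pi$, we have $\partial_kJ^\pi=d(k)(r+\alpha Y^\pi)$. Eq. (2) is then the leading term of the variance of Mannor et al. (2004). Since $Y^\pi$ changes with the policy, it need not be convex in $d$.

## 3. An Illustration

Consider a single decision, after which the process stops. Sixteen risky actions pay 0 or 1, with independent $\mathrm{Beta}(N/2,N/2)$ success probabilities. A safe action pays $1/2-z/(4\sqrt N)$. For fixed $\delta<1/2$, the central limit theorem gives the following percentiles, up to $o(N^{-1/2})$.

| Policy | Percentile |
|---|---|
| One risky action | $1/2-z/(2\sqrt N)$ |
| The safe action | $1/2-z/(4\sqrt N)$ |
| A uniformly chosen risky action | $1/2-z/(8\sqrt N)$ |

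The first policy is optimal in the nominal model. The second is selected if each action is replaced by its own percentile. Both lose order $N^{-1/2}$, as does every deterministic policy. To do better, a method has to use the fact that errors in different rows partly cancel.

## 4. A Fixed Confidence Level

Let $\hat Y$ be the optimal value function of the nominal model, and define
$$\hat R_k=\hat P_kr,\qquad\varphi=r+\alpha\hat Y,\qquad\sigma_k^2=\mathrm{var}_{\hat P_k}(\varphi),\qquad s_k=\frac{\sigma_k}{\sqrt{N_k+1}}.$$
Note that $0\le\varphi\le H$. The variables $\xi_k=(P_k-\hat P_k)\varphi$ are independent, with mean zero and variance $s_k^2$. The program is
$$F^*=\max_{d\in\mathcal D}F(d),\qquad F(d)=\langle d,\hat R\rangle-z\|s\circ d\|.\tag{3}$$

Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$L=\log(2KN/\delta),\qquad\beta=H^2/N.$$
We have $L\ge2$ and $z\le C\sqrt L$.

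### 4.1. Technical Lemmas

Let $g$ be a function of $P$, and let $h=(h_k)$ be a family of functions of the outcome. Let $D_hg$ be the derivative of $g$ at $t=0$ along $P_k(o)\big(1+t(h_k(o)-P_kh_k)\big)$. Define
$$|\nabla g|^2=\sum_k\frac{\mathrm{var}_{P_k}(\partial_kg)}{N_k}=\sup\Big\{(D_hg)^2:\sum_kN_k\mathrm{var}_{P_k}(h_k)\le1\Big\}.$$

We use the integration by parts formula and the Poincaré inequality of the Dirichlet distribution (Shimakura, 1977; Stannat, 2000), applied row by row. For Lipschitz $g$ and deterministic $h$, they state that
$$\mathbb E\Big[g\sum_kN_k(P_k-\hat P_k)h_k\Big]=\mathbb E[D_hg],\qquad\mathrm{var}(g)\le\mathbb E|\nabla g|^2.\tag{4}$$
The first lemma collects two standard facts.

**Lemma 4.1**
*i. For $q\ge2$ and Lipschitz $g$, $\|g-\mathbb Eg\|_q\le Cq\,\||\nabla g|\|_q$.*

*ii. Let $\psi$ be a deterministic function of the outcome with values in $[0,B]$, and let $\varsigma_k^2=\mathrm{var}_{\hat P_k}(\psi)$. There is a random $\ell\ge1$ with $\|\ell\|_{8L}\le CL$ such that, for $x=\ell/N$ and all $k$,*
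$$|(P_k-\hat P_k)\psi|\le\varsigma_k\sqrt x+Bx,\qquad|\mathrm{var}_{P_k}(\psi)-\varsigma_k^2|\le\tfrac12\varsigma_k^2+4B^2x.\tag{5}$$

**Proof.** i. Subtract a median from $g$. The function $G=\mathrm{sign}(g)|g|^{q/2}$ then has median zero, so $\mathbb EG^2\le2\,\mathrm{var}(G)$. Eq. (4) and Hölder's inequality give $\|g\|_q^q\le\frac{q^2}2\|g\|_q^{q-2}\||\nabla g|\|_q^2$. Passing from the median to the mean costs a factor of at most 2.

ii. Let $\bar\psi=\psi-\hat P_k\psi$. Write $P_k$ as a vector of independent gamma variables divided by their sum. The sum has mean $N_k$ and is independent of $P_k$. By Jensen's inequality, for $|\lambda|<1/B$,
$$\log\mathbb Ee^{\lambda N_kP_k\bar\psi}\le-N_k\hat P_k\log(1-\lambda\bar\psi)\le\frac{N_k\lambda^2\varsigma_k^2}{2(1-|\lambda|B)}.$$
Hence the first bound in Eq. (5) holds for $x=2t/N$, except with probability $2e^{-t}$.

The same argument for $\bar\psi^2$ gives $|P_k\bar\psi^2-\varsigma_k^2|\le B\varsigma_k\sqrt x+B^2x$. Together with $(P_k\bar\psi)^2\le B|P_k\bar\psi|$, this yields the second bound. The smallest admissible $\ell$ thus satisfies $\mathbf P(\ell>2t)\le4Ke^{-t}$ for $t\ge1/2$. □

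We use part ii for at most three functions at a time, and take the largest of their $\ell$. We write $\Lambda=1+Hx$.

The next lemma adapts the total variance argument of Azar et al. (2013). It allows a slack $\gamma$, which will be the loss from playing suboptimal actions.

**Lemma 4.2** *Let $f$ be a deterministic function of the state with $0\le f\le B$, and let $\gamma_k\ge0$. Let $d=d_P$ be the occupancy of a policy such that, at every state $i$,*
$$\sum_ad(i,a)\big(f_i-\alpha\hat P_{ia}f+\gamma_{ia}\big)\ge0.$$
*Put $\zeta_k=\alpha(P_k-\hat P_k)f$ and $\Gamma=\langle d,\gamma\rangle$. If Eq. (5) holds for $\psi=\alpha f$, then*
$$\Sigma:=\sum_kd(k)\,\mathrm{var}_{\hat P_k}(\alpha f)\le C(B^2\Lambda+B\Gamma),\qquad\langle d,|\zeta|\rangle\le\Gamma+CB\big(\sqrt{Hx}+Hx\big).$$

**Proof.** With $i=i(k)$, we have $(\alpha P_kf)^2\ge f_i^2-2f_i(f_i-\alpha P_kf)$. Therefore
$$\mathrm{var}_{P_k}(\alpha f)\le(\alpha P_kf^2-f_i^2)+2f_i(f_i-\alpha\hat P_kf+\gamma_k)-2f_i\zeta_k.$$
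Sum against $d$. The first term contributes at most zero, by Eq. (1). In the second term, the hypothesis lets us replace the leading factor $f_i$ by $B$. By Eq. (1), that term then contributes $2B(c^\top f+\langle d,\zeta\rangle+\Gamma)$. So
$$\sum_kd(k)\,\mathrm{var}_{P_k}(\alpha f)\le2B\big(B+\Gamma+\langle d,|\zeta|\rangle\big).$$

By Eq. (5), $\Sigma$ is at most twice the left side plus $8HB^2x$. Also, by Cauchy–Schwarz,
$$\langle d,|\zeta|\rangle\le\sqrt{Hx\Sigma}+HBx.$$
Combining these bounds with $4B\sqrt{Hx\Sigma}\le\Sigma/2+8HB^2x$ gives $\Sigma\le8B(B+\Gamma)+40HB^2x$. For the second claim, substitute this in the last display and use $\sqrt{8HxB\Gamma}\le\Gamma+2HBx$. □

The hypothesis holds for every policy when $f=\hat Y$, $B=H$ and $\gamma=0$. Since $\sigma_k^2\le\frac12+2\,\mathrm{var}_{\hat P_k}(\alpha\hat Y)$, the weights $w_k=\sigma_k^2+H$ satisfy
$$\langle d_P,w\rangle\le CH^2\Lambda,\qquad\mathrm{var}_{P_k}(\varphi)\le4\Lambda w_k.\tag{6}$$
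The second inequality comes from Eq. (5) for $\varphi$.

When $P=\hat P$ we may take $x=0$. By Cauchy–Schwarz, the nominal value of the reward vector $s$, under any policy and from any initial state, is then at most
$$B_0=CH^{3/2}/\sqrt N.\tag{7}$$

We next bound how strongly the occupancy of a policy can respond to the model.

**Lemma 4.3** *For every policy and every fixed vector $\eta$,*
$$(D_h\langle d_P,\eta\rangle)^2\le4H\langle d_P,\eta^2\rangle\sum_kd_P(k)\,\mathrm{var}_{P_k}(h_k).$$
*In particular, $|\nabla\langle d_P,\eta\rangle|^2\le4H^2\langle d_P,\eta^2\rangle/N$.*

**Proof.** Stop the process at an independent time $\tau$ with $\mathbf P(\tau>t)=\alpha^t$. Let
$$A=\sum_{t<\tau}\eta_{k_t},\qquad M=\sum_{t<\tau}\big(h_{k_t}(o_t)-P_{k_t}h_{k_t}\big).$$
Then $\langle d_P,\eta\rangle=\mathbb E_P^\pi A$. Differentiating the likelihood of the trajectory gives $D_h\langle d_P,\eta\rangle=\mathbb E_P^\pi[AM]$. The geometric tail of $\tau$ justifies the differentiation.

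The summands of $M$ are martingale differences, so $\mathbb E_P^\pi M^2=\sum_kd_P(k)\mathrm{var}_{P_k}(h_k)$. Further,
$$\mathbb E_P^\pi A^2=\sum_{t,t'}\alpha^{|t-t'|/2}\,\mathbb E_P^\pi\big[\alpha^{t/2}\eta_{k_t}\,\alpha^{t'/2}\eta_{k_{t'}}\big]\le\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\langle d_P,\eta^2\rangle\le4H\langle d_P,\eta^2\rangle.$$
Cauchy–Schwarz gives the first claim. The second follows from $d_P(k)\le H$. □

This allows us to replace the random occupancy by its posterior mean $\bar d=\mathbb Ed_P$, even for a policy that learns.

**Lemma 4.4** *Assume $N\ge HL$, and let $b$ be deterministic with $0\le b\le zs$. For every policy, $U=\langle d_P-\bar d,\xi+b\rangle$ satisfies*
$$|\mathbb EU|\le C\beta,\qquad\|U\|_L\le CL^2\beta.$$

**Proof.** The assumption gives $\|\Lambda\|_{8L}\le C$.

We have $\mathbb EU=\sum_k\mathbb E[d_P(k)\xi_k]$. For the $k$th term, use Eq. (4) with $h$ equal to $\varphi$ on row $k$ and zero elsewhere. Then use Lemma 4.3 with $\eta$ the indicator of $k$. This gives
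$$|\mathbb EU|\le\frac{2\sqrt H}N\,\mathbb E\sum_kd_P(k)\sqrt{\mathrm{var}_{P_k}(\varphi)}\le\frac{2H}N\,\mathbb E\sqrt{4\Lambda\langle d_P,w\rangle}\le C\beta.$$

For the fluctuations, let $\Psi=\big(\sum_kw_k(d_P(k)-\bar d(k))^2\big)^{1/2}$. By Lemma 4.3 and Eq. (6),
$$|\nabla\Psi|^2\le\sum_kw_k|\nabla d_P(k)|^2\le\frac{4H^2}N\langle d_P,w\rangle\le\frac{CH^4\Lambda}N.$$
The Poincaré inequality for each $d_P(k)$ likewise gives $\mathbb E\Psi^2\le CH^4/N$. Lemma 4.1.i then gives $\|\Psi\|_{2L}\le CLH^2/\sqrt N$.

Put $\eta=\xi+b$. By Eq. (5), $\eta_k^2\le C\Lambda w_k(\ell+L)/N$. Differentiating the two factors of $U$ separately,
$$\begin{aligned}|\nabla U|&\le2H\sqrt{\langle d_P,\eta^2\rangle/N}+\Big(\sum_k(d_P(k)-\bar d(k))^2\,\frac{\mathrm{var}_{P_k}(\varphi)}{N_k}\Big)^{1/2}\\&\le C\beta\Lambda\sqrt{\ell+L}+2\Psi\sqrt{\Lambda/N}.\end{aligned}$$
Hölder's inequality gives $\||\nabla U|\|_L\le CL\beta$. A second use of Lemma 4.1.i completes the proof. □

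What remains is a sum of independent variables.

**Lemma 4.5** *Let $\bar d\ge0$ be deterministic with total mass $H$, and let $S=\langle\bar d,\xi\rangle$. For every random variable $E$,*
$$\big|\rho(S+E)+z\|s\circ\bar d\|\big|\le C\big(\|E\|_L+L^2\beta\big).$$

**Proof.** Let $\nu=\|s\circ\bar d\|$, which is the standard deviation of $S$, and let
$$\Theta=|\nabla S|^2=\sum_k\bar d(k)^2\,\mathrm{var}_{P_k}(\varphi)/N_k.$$
By Eq. (4), $\mathbb E[Sg(S)]=\mathbb E[\Theta g'(S)]$ for smooth $g$. In particular, $\mathbb E\Theta=\nu^2$. Ledoux, Nourdin and Peccati (2015) show that such an identity, with $\nu>0$, yields a coupling with a standard normal $Z$ for which
$$\|S-\nu Z\|_L\le\|Z\|_L\,\|\Theta-\nu^2\|_L/\nu.\tag{8}$$

The derivative of $\mathrm{var}_{P_k}(\varphi)$ in $P_k(o)$ is $(\varphi(o)-P_k\varphi)^2$, up to a term that does not depend on $o$. Its variance is at most $H^2\mathrm{var}_{P_k}(\varphi)$, so $|\nabla\Theta|^2\le\beta^2\Theta$. Lemma 4.1.i gives $\|\Theta-\nu^2\|_L\le CL\beta(\nu^2+\|\Theta-\nu^2\|_L)^{1/2}$, and hence
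$$\|\Theta-\nu^2\|_L\le C(L\beta\nu+L^2\beta^2).$$
If $\nu\ge L\beta$, Eq. (8) gives $\|S-\nu Z\|_L\le CL^2\beta$. Otherwise any coupling gives this bound, because $\|S\|_L\le CL\|\sqrt\Theta\|_L\le CL^2\beta$ and $\|Z\|_L\le\sqrt L$.

Let $\epsilon=\|S+E-\nu Z\|_L$. The conditional values at risk of $S+E$ and $\nu Z$ differ by at most $\delta^{-1/L}\epsilon\le e\epsilon$.

For the percentile, the two variables differ by more than $e\epsilon$ with probability at most $e^{-L}\le\delta/(2N)$. The normal quantile function has derivative at most $C/\delta$ on $[\delta/2,3\delta/2]$. So the percentiles differ by at most $e\epsilon+C\nu/N$, and $\nu\le H^2$. □

### 4.2. Accuracy of the Program

Let $p_{\min}=\min_{k,o}\hat P_k(o)$ and $T=\lceil H\log N\rceil$. These only set the numerical precision to which Eq. (3) is solved.

**Theorem 4.1** *In the model of Sec. 2, let $\rho$ be the percentile or the conditional value at risk at level $\delta\le1/2$. Let $d\in\mathcal D$ satisfy $F(d)\ge F^*-p_{\min}^T/N$. Then*
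$$F^*-\frac{CL^2H^2}N\;\le\;\rho(J^{\pi_d})\;\le\;\sup_\pi\rho(J^\pi)\;\le\;F^*+\frac{CL^2H^2}N,$$
*where the supremum is over all history dependent randomized policies. Such a $d$ can be found in time polynomial in the input length and $H$.*

**Proof.** The function $F$ is concave, $\mathcal D$ is a polytope, and polynomially many bits of accuracy are required. The last claim therefore follows from the ellipsoid method.

We always have $0\le J^\pi\le H$ and $-zB_0\le F^*\le H$. If $N<HL$, both $H$ and $zB_0$ are at most $CL\beta$, and the result follows. So assume $N\ge HL$.

*Step 1: a dual solution.* On $\mathcal D$, $\|s\circ d\|$ is the maximum of $\langle u,s\circ d\rangle$ over $u\ge0$ with $\|u\|\le1$. By the minimax theorem there is such a $u$ for which $b=z\,s\circ u$ satisfies
$$F^*=\max_{d'\in\mathcal D}\langle d',\hat R-b\rangle.$$
Let $W$ be the optimal value function for the transitions $\hat P$ and the rewards $\hat R-b$. Then $c^\top W=F^*$, and
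$$\gamma_k:=W_{i(k)}-(\hat R_k-b_k+\alpha\hat P_kW)\ge0.$$
By Eq. (7), $\Delta=\hat Y-W$ satisfies $0\le\Delta\le zB_0$. Moreover,
$$\Delta_{i(k)}-\alpha\hat P_k\Delta+\gamma_k=\big(\hat Y_{i(k)}-\hat R_k-\alpha\hat P_k\hat Y\big)+b_k\ge0.$$
Thus Lemma 4.2 applies to $f=\Delta$, with this $\gamma$, for every policy.

*Step 2: a decomposition of the value.* Fix any policy. Let $\zeta_k=\alpha(P_k-\hat P_k)\Delta$ and $\Gamma=\langle d_P,\gamma\rangle$. Eq. (1) with $f=W$ gives the identity
$$J^\pi(P)=F^*+\langle d_P,\xi+b\rangle-\langle d_P,\zeta\rangle-\Gamma.$$
By Lemma 4.2, $|\langle d_P,\zeta\rangle|\le\Gamma+E_1$, where $E_1=CzB_0(\sqrt{Hx}+Hx)$ satisfies $\|E_1\|_L\le CL\beta$. With $S$ and $U$ as in Lemmas 4.5 and 4.4, we obtain
$$-2\Gamma-E_1\;\le\;J^\pi(P)-\big(F^*+\langle\bar d,b\rangle+S+U\big)\;\le\;E_1.\tag{9}$$

*Step 3: the upper bound.* The criterion $\rho$ is monotone and commutes with adding constants. Eq. (9) and the two lemmas give
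$$\rho(J^\pi)\le F^*+\langle\bar d,b\rangle-z\|s\circ\bar d\|+CL^2\beta\le F^*+CL^2\beta,$$
where the last inequality uses $\|u\|\le1$.

*Step 4: the lower bound.* Now take $\pi=\pi_d$. By Eq. (1),
$$F^*-F(d)=\langle d,\gamma\rangle+\big(z\|s\circ d\|-\langle d,b\rangle\big).$$
Both terms on the right are nonnegative, so each is at most $p_{\min}^T/N$.

A history of length at most $T$ is at most $p_{\min}^{-T}$ times as likely under $P$ as under $\hat P$. Also $\alpha^T\le1/N$, and $\gamma_k\le CH$ because $N\ge HL$. Hence $\Gamma\le C\beta$ for every $P$. Eq. (9) and the two lemmas give
$$\begin{aligned}\rho(J^\pi)&\ge F^*+\langle\bar d,b\rangle-z\|s\circ\bar d\|-CL^2\beta\\&\ge F^*-2z\|s\circ(\bar d-d)\|-CL^2\beta.\end{aligned}\tag{10}$$

It remains to compare $\bar d$ with $d$. Let $\eta$ be deterministic with $0\le\eta\le s$, and let $f$ be the nominal value function of $\pi$ for the reward $\eta$. Then $0\le f\le B_0$. Since $\pi$ is stationary,
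$$\sum_ad_P(i,a)(f_i-\alpha\hat P_{ia}f)=\sum_ad_P(i,a)\,\eta_{ia}\ge0,$$
so Lemma 4.2 applies with zero slack. Summing this identity over $i$ and using Eq. (1),
$$\langle d_P-d,\eta\rangle=\sum_kd_P(k)\,\alpha(P_k-\hat P_k)f.$$
Consequently,
$$|\langle\bar d-d,\eta\rangle|\le CB_0\,\mathbb E\big[\sqrt{Hx}+Hx\big]\le C\sqrt L\,\beta.$$
Take $\eta=s$ on the rows where $\bar d>d$ and zero elsewhere, and then do the same for the remaining rows. This gives $\sum_ks_k|\bar d(k)-d(k)|\le C\sqrt L\beta$. Substituting in Eq. (10) completes the proof. □

The distance between $F^*$ and the optimal percentile can indeed be of order $H^2/N$. Consider a state with one action and reward 1, which leads to an absorbing zero reward state with nominal probability $1/H$. Let $N=nH$ and $H\to\infty$. Then $F^*/H\to\frac12-\frac z{4\sqrt n}$, and $J/H$ converges in law to $1/(1+X_n)$, where $nX_n$ is gamma with shape $n$. The $(1-\delta)$-quantile of $X_n$ has the Cornish–Fisher expansion $1+z/\sqrt n+(z^2-1)/(3n)+o(1/n)$. The limiting percentile of $J/H$ is therefore
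$$\frac12-\frac z{4\sqrt n}+\frac{z^2+2}{24n}+o(1/n).$$
In this example the penalty for variance has order $H^{3/2}/\sqrt N$. The error in Theorem 4.1 is smaller than that as soon as $N$ exceeds $H$ by logarithmic factors.

Lemma 4.4 also shows that, in the Bayesian setting, maximization adds no bias of order $N^{-1/2}$. Eq. (1) with $f=\hat Y$ gives $J^\pi(P)\le c^\top\hat Y+\langle d_P,\xi\rangle$, with equality for a nominally optimal policy. For $N\ge HL$, the posterior mean value of that policy is thus within $CH^2/N$ of $c^\top\hat Y$, and so is the supremum of the posterior mean value over all policies.

### 4.3. The Limit of Efficient Computation

We now show that the term of order $1/N$ contains a hard combinatorial problem. As in Littman (1994), the difficulty is that a policy without memory must treat different histories alike.

**Theorem 4.2** *Fix a rational $\delta\in(0,1/2)$. It is NP-hard to find a stationary randomized policy whose $\delta$-percentile is within $10^{-4}/N$ of the best among such policies. This holds even for $\alpha=1/2$ and integer Dirichlet parameters of polynomial size.*

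**Proof.** It is NP-hard to approximate the maximum cut of a graph within any constant factor above $16/17$ (Håstad, 2001). Replace the given graph by two disjoint copies of it. Let $m$ be the total number of edges, and let $\kappa^*\ge1/2$ be the largest fraction of edges in a cut.

*The process.* Let $N$ be a perfect square divisible by $2m$, and let $\mu$ be a rational number within $1/N$ of $z/\sqrt5$. Every row has total count $N$.

- At time 0, the only action leads to one of the $2m$ states $(e,+)$ and $(e,-)$, where $e$ is an edge. Each outcome has parameter $N/(2m)$. The $+$ outcomes pay $1/8$.
- At time 1, the policy moves to an endpoint of $e$ of its choice.
- At time 2, it moves from that vertex to one of two states, Risky or Safe.
- At time 3, Risky pays 1 or 0, with parameters $(N/2,N/2)$. Safe pays $1/2-\mu/(2\sqrt N)$.

The process is then absorbed, and all other rewards are zero.

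For a stationary policy, let $a_o$ be the probability of reaching Risky after the initial outcome $o$. Let $\bar y$ be the average of the $a_o$, and put
$$\kappa=\frac1m\sum_e(a_{e,-}-a_{e,+}).$$
Let $u_i$ be the probability of choosing Risky at vertex $i$. For $e=\{i,j\}$, both $a_{e,+}$ and $a_{e,-}$ lie between $u_i$ and $u_j$. Rounding $u$ at a uniform threshold cuts $e$ with probability $|u_i-u_j|$. Therefore $\kappa\le\kappa^*$.

Conversely, an optimal cut, with its sides exchanged in the second copy, gives a policy with $\kappa=\kappa^*$ and $\bar y=1/2$. Mixing its $u$ with the all zero or the all one vector gives any prescribed $\bar y$, with
$$\kappa=(1-|2\bar y-1|)\,\kappa^*.\tag{11}$$

*The value.* Let $P_0$ be the initial row and $y=\sum_oP_0(o)a_o$. Write the total probability of the $+$ outcomes as $\frac12+\frac G{2\sqrt N}$, and the success probability at Risky as $\frac12+\frac{G'}{2\sqrt N}$. Then
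$$X:=2\sqrt N(8J^\pi-1)+\mu=G+y(G'+\mu).$$
The variable $G'$ is independent of $(G,y)$. Both $G$ and $G'$ have the density $f_N(t)\propto(1-t^2/N)_+^{N/2-1}$. For large $N$ these densities have uniformly bounded derivatives, and they converge to the standard normal density, uniformly and with all moments. The aggregation property of the Dirichlet distribution and Lemma 4.1.i give
$$\mathbb E[y\,|\,G]=\bar y-\frac{\kappa G}{2\sqrt N},\qquad\|y-\bar y\|_4\le\frac C{\sqrt N}.\tag{12}$$

Consider any sequence of graphs and policies with $N\to\infty$. By Eq. (12),
$$\rho(X)=q(\bar y)+o(1),\qquad\text{where }q(t)=\frac{zt}{\sqrt5}-z\sqrt{1+t^2}.\tag{13}$$
The function $q$ has its unique maximum at $1/2$. Let $q_N(t)$ be the percentile of $G+t(G'+\mu)$. It is continuous and converges to $q$ uniformly on $[0,1]$, so its maximizers tend to $1/2$.

*The next order.* Suppose that $\bar y\to1/2$. Given $(G,y)$ with $y>0$, the probability that $X\le t$ is the distribution function of $G'$ at $(t-G)/y-\mu$. Expand it to first order in $y$ around $\bar y$. For bounded $t$, the remainder is $O((1+G^2)(y-\bar y)^2)$. This follows from Taylor's theorem when $y\ge1/4$, and it is immediate when $y<1/4$.

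Write $A=(t-G)/\bar y-\mu$. By Eq. (12),
$$\mathbf P(X\le t)=\mathbf P\big(G+\bar y(G'+\mu)\le t\big)+\frac\kappa{2\sqrt N}\,\mathbb E\Big[\frac{f_N(A)}{\bar y}\,G\,\frac{t-G}{\bar y}\Big]+O(1/N).$$
The derivative in $t$ of the first term is $\mathbb E[f_N(A)/\bar y]$. As $N\to\infty$ and $t\to q(1/2)$, it has a positive limit. The ratio of the displayed expectation to this derivative tends to
$$\mathbb E\big[Z_1(Z_2+z/\sqrt5)\,\big|\,(2Z_1+Z_2)/\sqrt5=-z\big]=-\tfrac25,$$
where $Z_1,Z_2$ are independent standard normals. Indeed, under the conditioning, $Z_1=(Z-2z)/\sqrt5$ and $Z_2+z/\sqrt5=-2Z/\sqrt5$ for a standard normal $Z$. Inverting the distribution function gives
$$\rho(X)=q_N(\bar y)+\frac{\kappa+o(1)}{5\sqrt N}.\tag{14}$$

*Conclusion.* By Eqs. (11) and (14), some stationary policy has
$$\rho(X)\ge\max q_N+\frac{\kappa^*-o(1)}{5\sqrt N}.$$
A policy that is within $10^{-4}/N$ of optimal for $J^\pi$ is within $16\cdot10^{-4}/\sqrt N$ of optimal for $X$. By Eq. (13) it has $\bar y\to1/2$, and then by Eq. (14) it has $\kappa\ge\kappa^*-0.008-o(1)$.

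The sequence was arbitrary. So there is an integer $N_0$, depending only on $\delta$, such that for $N\ge N_0$ every such policy has $0.98\kappa^*\le\kappa\le\kappa^*$. Take $N=(2mN_0)^2$. Since $\kappa$ is easily computed from the policy, this approximates the maximum cut within a factor $0.98>16/17$. □

## 5. A Fixed Variance Budget

A tight variance budget may force the policy far from the nominal optimum. The variances $\sigma_k^2$ of Sec. 4 then no longer describe it, and we need Eq. (2) itself. We measure the standard deviation on its natural scale, $\omega(\pi)=\sqrt{Nv(\pi)}$.

Mannor and Tsitsiklis (2011) treated the corresponding problem for the internal variance, adding the accumulated reward to the state. Here the constraint involves a gradient with one coordinate for each model parameter. Nevertheless, each linear function of that gradient can be optimized with one extra state variable. We combine this with the Frank–Wolfe method over policies, as in Hazan et al. (2019).

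**Theorem 5.1** *In the model of Sec. 2, let $\theta$, $\omega_0$ and $\varepsilon\in(0,1)$ be given. Suppose that some policy has $J^\pi(\hat P)\ge\theta$ and $\omega(\pi)\le\omega_0$.*

*i. A policy with $J^\pi(\hat P)\ge\theta-\varepsilon$ and $\omega(\pi)\le\omega_0+\varepsilon$ can be found with a number of arithmetic operations polynomial in the size of the model, $H$ and $1/\varepsilon$. It is a mixture of deterministic policies, each of which remembers only the time and one number.*

*ii. If both the hypothesis and the output are restricted to stationary randomized policies, the task is NP-hard for some fixed $\varepsilon$, even with $\alpha=1/2$ and $\theta=0$.*

**Proof.** i. Consider the families $h=(h_k)$ with $\hat P_kh_k=0$, under the inner product $\sum_k\hat P_k(h_kh_k')$. Put $\lambda_k=\sqrt{N/(N_k+1)}\le1$, and let $g^\pi_k$ be $\lambda_k\partial_kJ^\pi(\hat P)$, centered under $\hat P_k$. Then $\|g^\pi\|=\omega(\pi)$.

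Differentiating the likelihood of a history shows that, for any real $M_0$,
$$M_0J^\pi(\hat P)+\langle h,g^\pi\rangle=\mathbb E^\pi_{\hat P}\sum_{t\ge0}\alpha^tr(o_t)M_{t+1},\qquad M_{t+1}=M_t+\lambda_{k_t}h_{k_t}(o_t).\tag{15}$$
Suppose $M_0^2+\|h\|^2=1$. Under every policy, $M_t$ is a martingale with second moment at most $t+1$. It follows that the set $\mathcal A$ of all pairs $(J^\pi(\hat P),g^\pi)$ has diameter at most $R=CH^{3/2}$. It is convex, because policies can be mixed.

We first maximize Eq. (15) to a given accuracy $\varepsilon'$. Truncating the sum at $T'=O(H\log(2H/\varepsilon'))$ changes it by at most $\varepsilon'/4$, for every policy.

Next replace $M_t$ by a process $\tilde M_t$ that follows the same recursion, but is clipped to $[-B,B]$ and rounded to a grid of mesh $\eta$ at each step. Assume $(T'+1)\eta\le B/2$, and let $M^*=\max_{t\le T'}|M_t|$. If $M^*\le B/2$, there is no clipping and $|M_t-\tilde M_t|\le(T'+1)\eta$. Otherwise, $|M_t-\tilde M_t|\le6(M^*)^2/B$. By Doob's inequality,
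$$\mathbb E^\pi_{\hat P}|M_t-\tilde M_t|\le(T'+1)(\eta+24/B)\qquad\text{for }t\le T'.$$
With $B$ and $1/\eta$ polynomial in $H/\varepsilon'$, the objective again changes by at most $\varepsilon'/4$, for every policy.

The resulting problem is a finite horizon MDP on the pairs (state, $\tilde M_t$), of polynomial size. We solve it by dynamic programming and use fixed actions after time $T'$. This gives an $\varepsilon'$-maximizer of Eq. (15). Its value and gradient are computed by solving linear systems for the Markov chain that it induces.

Now let $\Phi$ be the squared distance to the convex set $\{(J,g):J\ge\theta,\ \|g\|\le\omega_0\}$. By hypothesis $\Phi$ vanishes somewhere in $\mathcal A$, so its gradient has norm at most $2R$ on $\mathcal A$. Start from the point $x_0$ of any deterministic stationary policy. Given $x_n$, use the procedure above to find $a_n\in\mathcal A$ that minimizes the inner product with the gradient of $\Phi$ at $x_n$, up to $\varepsilon^2/2$. Set
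$$x_{n+1}=x_n+t_n(a_n-x_n),\qquad t_n=\frac2{n+2}.$$
The function $\Phi$ is convex and its gradient is 2-Lipschitz, so
$$\Phi(x_{n+1})\le(1-t_n)\Phi(x_n)+t_n\varepsilon^2/2+t_n^2R^2.$$
By induction, $\Phi(x_n)\le\varepsilon^2/2+4R^2/(n+2)$ for $n\ge1$. After $O(H^3/\varepsilon^2)$ steps, the mixture that corresponds to $x_n$ has the required properties.

ii. Use the process of Theorem 4.2, but let Risky pay $r_0=1/100$ with certainty and let Safe pay zero. Only the initial row is uncertain. For a uniformly chosen initial outcome $o$,
$$64(N+1)v(\pi)=\mathrm{var}\big(\mathbf 1\{o\text{ is }+\}+r_0a_o\big)=\frac14-\frac{r_0\kappa}2+r_0^2\,\mathrm{var}(a_o).$$
The last term lies in $[0,r_0^2/4]$. So the minimum of $\omega$ over stationary policies determines $\kappa^*$ to within $r_0/2$.

An algorithm for the task, run on a grid of budgets of mesh $\varepsilon$, finds this minimum to within $2\varepsilon$. For a small enough constant $\varepsilon$, this determines $\kappa^*$ to within $0.01$, which is NP-hard. □

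## 6. Concluding Remarks

At a fixed confidence level, parametric variance can be handled by a short procedure. One solves the nominal model, computes the variance of the one step backup in each row, and solves Eq. (3). Neither a more elaborate optimization nor further learning improves the resulting percentile by more than $\tilde O(H^2/N)$.

The guarantee is Bayesian. It concerns the posterior distribution of the value, and it does not assert frequentist coverage for the selected policy. It also depends on the smallest count, and it treats rewards as part of a Dirichlet outcome, whereas Mannor et al. (2004) use Normal priors for mean rewards. A bound that depends only on the counts of the rows used by good policies would be useful.

Two questions about the computational limit remain. The first is whether the logarithmic gap between Theorems 4.1 and 4.2 can be closed. The second is whether policies with memory can achieve accuracy $o(1/N)$ in time polynomial in the model size and the horizon. Theorem 5.1 shows that memory can remove this kind of hardness, but at order $1/N$ such a policy would also have to plan its own learning.
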